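# Risk aversion and the order in which independent assets leave an optimal portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Hlouskova showed that, without short sales, uncorrelated assets leave the mean-variance efficient portfolio in the order of their expected returns as risk aversion falls, and never return. This paper proves the counterpart for expected utility, where in general there is neither a closed form nor fund separation. Returns are positive and independent, and each log-return has a log-concave distribution function, as in the lognormal case. Holdings satisfy a budget constraint and non-negative lower and upper bounds, and the relevant expectations are finite. Two investors are ordered in the sense of Arrow and Pratt, and one of them, or an investor between them, has non-increasing absolute and non-decreasing relative risk aversion. We show that the more risk averse investor holds every asset that the other holds, and at least as much of the risk free asset. When the only bounds are those excluding short sales, an investor with these two properties treats every asset as a normal good, and the risk free share does not fall with wealth. This extends the portfolio theorems of Pratt and Arrow from one risky asset to any number in such markets. For a smooth utility with non-increasing absolute risk aversion, the condition on relative risk aversion is necessary for the comparison with all more risk averse investors. The condition on returns cannot be dropped for any pair of distinct power utilities.

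**Key words:** Portfolio selection, bounded assets, expected utility, comparative risk aversion, wealth effects, log-concavity.

## 1 Introduction

An investor with wealth $d>0$ and utility function $u$, facing bounds on the asset holdings, solves

$$\max\Big\{E\,u(W(x))\ \Big|\ \sum_i x_i=d,\ e\le x\le b\Big\},\qquad W(x)=\sum_i x_iR_i. \tag{1.1}$$

Here $R_i$ is the gross return of asset $i$, $x_i$ is the amount invested in it, and $e$ and $b$ are vectors of bounds. We write $\mu_i=ER_i$ and say that asset $i$ is *held* if $x_i>0$. A prime denotes a derivative.

Best and Hlouskova (2000) solved the mean-variance version of this problem for uncorrelated assets with one-sided bounds, under a technical assumption. Without short sales their solution has a simple structure. As risk tolerance grows, the risk free asset is sold first. The risky assets then leave one at a time, starting with the smallest expected return, and none comes back. Their proof rests on explicit formulas, so it does not tell us whether this structure is special to a quadratic objective.

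Part of it is known to be general. Extending Samuelson (1967), McEntire (1984) proved that a risk averse investor facing independent assets holds those whose expected returns exceed a cut-off rate. This describes one investor. To conclude that assets leave and stay out, one must show that the cut-off rate moves monotonically with risk aversion.

Comparisons of this kind are a long-standing difficulty of portfolio theory. With one risky asset, a more risk averse investor holds more of the risk free asset (Pratt (1964)). Under decreasing absolute and increasing relative risk aversion, the risky asset is a normal good and the risk free share rises with wealth (Arrow (1965)). Cass and Stiglitz (1972) showed that the wealth effects can fail with several risky assets. Hart (1975) showed that, for unrestricted returns, such results essentially require fund separation.

Later positive results change the question. Ross (1981) strengthens the Arrow-Pratt order and treats two assets. Kihlstrom, Romer and Williams (1981) and Nachman (1982) allow an independent background risk, which is exogenous and the same for both investors. Dybvig and Wang (2012) compare payoff distributions in complete markets, and Beiglböck, Muhle-Karbe and Temme (2012) show that this comparison is fragile. In (1.1) the background risk for each asset is the rest of the portfolio, and two investors choose it differently.

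We show that the comparison can nevertheless be made when the returns are independent and each log-return has a log-concave distribution function. The condition needed on preferences consists of Arrow's own two hypotheses, imposed on one of the investors or on an investor between them. No fund separation is assumed, and we know of no earlier theorem of this kind for an arbitrary number of assets. The proof examines the asset whose holding grows by the largest factor from one investor to the other. This device is familiar from the theory of gross substitutes (Arrow, Block and Hurwicz (1959)). For that asset, the two background risks can be ordered after rescaling.

Section 2 introduces the cut-off rate. Section 3 proves that it is monotone and derives the order of exit. Section 4 treats the risk free asset and changes in wealth. Section 5 shows what fails without the assumptions, and Section 6 concludes.

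## 2 Bounds and the cut-off rate

The risky assets are $1,\dots,n$. There may also be a risk free asset $0$ with $R_0=r>0$. A *utility* is a function on $(0,\infty)$ whose derivative is continuous, positive and strictly decreasing. Let $X$ be the feasible region of (1.1).

**Assumption 2.1.**

(a) $R_1,\dots,R_n$ are independent, non-negative and non-constant, with finite means.

(b) $0\le e_i\le b_i\le\infty$ for all $i$, and $\sum_i e_i\le d<\sum_i b_i$.

(c) For each $x\in X$, $W(x)>0$ almost surely, and $E[u'(W(x))(1+\sum_jR_j)]<\infty$ for each utility $u$ for which (1.1) is solved.

For $x\in X$ define the risk adjusted return of asset $i$ by

$$F_i^u(x)=\frac{E[u'(W(x))R_i]}{E\,u'(W(x))}. \tag{2.1}$$

We often use Chebyshev's inequality: a non-decreasing and a non-increasing function of the same random variable have non-positive covariance. The covariance is negative if both functions are strictly monotone and the variable is not constant.

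**Lemma 2.1.** *Let Assumption 2.1 hold. Then (1.1) has a unique solution $x^u$. Define the cut-off rate*

$$\lambda_u=\max\{F_i^u(x^u)\mid x_i^u<b_i\}. \tag{2.2}$$

*(a) With $x=x^u$ and $\lambda=\lambda_u$,*

$$F_i^u(x)\le\lambda\ \text{ if }x_i<b_i,\qquad F_i^u(x)\ge\lambda\ \text{ if }x_i>e_i. \tag{2.3}$$

*Conversely, any $x\in X$ satisfying (2.3) for some $\lambda$ is optimal.*

*(b) $F_i^u(x)=\mu_i$ if $x_i=0$ or $i=0$. Otherwise $F_i^u(x)<\mu_i$.*

*(c) A risky asset with $e_i=0<b_i$ is held in $x^u$ if and only if $\mu_i>\lambda_u$.*

*Proof:* The set $X$ is a polytope, so the minimum of $W(x)$ over $X$ is always attained at one of finitely many vertices. Hence $\sup_{x\in X}u'(W(x))(1+\sum_jR_j)$ is integrable. Since $|u(w)-u(1)|\le u'(w)+u'(1)w$, so is $\sup_{x\in X}|u(W(x))|$. The objective is therefore continuous on $X$, and it may be differentiated under the expectation along feasible directions.

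A sum of independent variables is constant only if each term is constant. Thus distinct feasible portfolios have distinct payoffs, and the objective is strictly concave. This gives existence and uniqueness.

If $x_i^u>e_i$ and $x_j^u<b_j$, a small transfer from asset $i$ to asset $j$ is feasible, so $F_i^u(x^u)\ge F_j^u(x^u)$. This proves (2.3). Conversely, (2.3) gives $\sum_iF_i^u(x)(y_i-x_i)\le0$ for all $y\in X$, and optimality follows from concavity.

If $x_i=0$ or $i=0$, then $R_i$ is independent of $W(x)$. Otherwise $E[u'(W(x))\mid R_i]$ is strictly decreasing in $R_i$, and Chebyshev's inequality is strict. This proves (b). Part (c) follows from (a) and (b). □

Part (c) is McEntire's ordering theorem with bounds added.

## 3 Risk aversion and the order of exit

A utility $v$ is *more risk averse* than $u$ if $v'/u'$ is non-increasing. A utility $z$ is *DARA* if $\log z'(w)$ is convex in $w$, and *IRRA* if $\log z'(e^s)$ is concave in $s$. It is *strictly IRRA* if this concavity is strict.

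For twice differentiable utilities, put $A_u=-u''/u'$. Then $v$ is more risk averse than $u$ when $A_v\ge A_u$. DARA means that $A_z(w)$ is non-increasing, and IRRA means that $wA_z(w)$ is non-decreasing.

A return $R$ is *regular* if $R>0$ almost surely and $s\mapsto P(\log R\le s)$ is log-concave.

**Assumption 3.1.**

(a) Every return is regular.

(b) There is a utility $z$, both DARA and IRRA, such that $v$ is more risk averse than $z$ and $z$ is more risk averse than $u$.

Positive constants are regular. So is any return whose logarithm has a log-concave density, because integrating a log-concave function over some of its variables preserves log-concavity (Prékopa (1973)). This covers the lognormal, gamma, Weibull, Pareto and uniform laws. Different assets may have laws from different families.

In (b) one may take $z=u$ or $z=v$. The exponential utilities are DARA and IRRA, as are those with $z'(w)=(w+c)^{-\gamma}$, $c\ge0$, $\gamma>0$.

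Our main result says that, under these assumptions, the cut-off rate can only rise as risk aversion falls. An asset with lower bound zero leaves when the rate reaches its expected return, and it cannot come back.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Then*

*(a) $\lambda_v\le\lambda_u$,*

*(b) every risky asset held by $u$ is held by $v$,*

*(c) the risky assets held by $v$ but not by $u$ are exactly those with $e_i=0<b_i$ and $\lambda_v<\mu_i\le\lambda_u$.*

The proof uses three lemmas. The first is the preservation theorem of Kihlstrom, Romer and Williams (1981) and Nachman (1982). The second applies the reversed hazard rate order to a change of background risk; for related results see Eeckhoudt, Gollier and Schlesinger (1996) and Athey (2002). We prove both in the form needed.

**Lemma 3.1.** *Let $f$ and $g$ be positive, continuous and non-increasing on $(0,\infty)$, with $g$ log-convex. Let $Y\ge0$ be a random variable. If $f/g$ is non-increasing, strictly decreasing or non-decreasing, then $w\mapsto Ef(w+Y)/Eg(w+Y)$ has the same property.*

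*Proof:* Put $h=f/g$, and let $E_w$ denote expectation under the measure with density proportional to $g(w+Y)$. The ratio in question is $E_wh(w+Y)$. For $0<w<\hat w$, log-convexity shows that

$$\ell(y)=g(\hat w+y)/g(w+y) \tag{3.1}$$

is non-decreasing. Its values lie in $(0,1]$. If $h$ is non-increasing, then

$$E_{\hat w}h(\hat w+Y)\le E_{\hat w}h(w+Y)=\frac{E_w[h(w+Y)\ell(Y)]}{E_w\ell(Y)}\le E_wh(w+Y),$$

where the last step is Chebyshev's inequality. The first inequality is strict if $h$ is strictly decreasing. Both are reversed if $h$ is non-decreasing. □

**Lemma 3.2.** *Let $g$ be as in Lemma 3.1. Let finitely many returns $R_j$ be independent and regular, and let $0\le a_j\le\hat a_j$. Then*

$$w\mapsto\frac{E\,g(w+\sum_ja_jR_j)}{E\,g(w+\sum_j\hat a_jR_j)}$$

*is non-increasing on $(0,\infty)$.*

*Proof:* For any $Y\ge0$, the function $Eg(w+Y)$ is positive, continuous and non-increasing. It is log-convex by Hölder's inequality. We may therefore change one coefficient at a time and absorb the other terms into $g$. It remains to compare $U=aR$ with $\hat U=\hat aR$, where $R$ is regular and $0\le a\le\hat a$.

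Fix $0<w<\hat w$ and define $\ell$ by (3.1). We must show that

$$\frac{E[\ell(U)g(w+U)]}{Eg(w+U)}\le\frac{E[\ell(\hat U)g(w+\hat U)]}{Eg(w+\hat U)}. \tag{3.2}$$

This is clear if $a=0$. Let $a>0$, and let $G$ and $\hat G$ be the distribution functions of $U$ and $\hat U$. For $0<c\le\hat c$, the numbers $\log(c/a)$ and $\log(\hat c/\hat a)$ lie between $\log(c/\hat a)$ and $\log(\hat c/a)$, and the two pairs have the same sum. Regularity therefore gives

$$\hat G(c)\,G(\hat c)\le\hat G(\hat c)\,G(c). \tag{3.3}$$

Fix $y>0$, and put

$$\alpha=E[g(w+U);\,U\le y],\qquad \beta=E[g(w+U);\,U>y].$$

Define $\hat\alpha$ and $\hat\beta$ in the same way from $\hat U$. We claim that $\hat\alpha\beta\le\alpha\hat\beta$.

If $G(y)=0$, then $\alpha=\hat\alpha=0$. Otherwise let $\theta=\hat G(y)/G(y)$. By (3.3), $\hat G\le\theta G$ on $(0,y]$ and $\hat G\ge\theta G$ on $[y,\infty]$. Hence, for every $c\in(0,\infty]$,

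$$P(\hat U\le\min\{c,y\})\le\theta\,P(U\le\min\{c,y\}),$$

$$P(y<\hat U\le c)\ge\theta\,P(y<U\le c).$$

Since $g$ is continuous and non-increasing, $g(w+s)=\int\mathbf 1\{s\le c\}\,m(dc)$ for a finite measure $m$ on $(0,\infty]$. Integrating the two inequalities against $m$ gives $\hat\alpha\le\theta\alpha$ and $\hat\beta\ge\theta\beta$. The claim follows.

Thus $\hat\alpha/(\hat\alpha+\hat\beta)\le\alpha/(\alpha+\beta)$ for every $y$. In other words, after weighting by $g(w+\cdot)$, the law of $\hat U$ stochastically dominates that of $U$. Since $\ell$ is non-decreasing, (3.2) holds. □

The third lemma compares two investors at two different portfolios. The portfolios need not have the same budget.

**Lemma 3.3.** *Let Assumptions 2.1(a) and 3.1 hold. Let $x,y\ge0$ satisfy the conditions of Assumption 2.1(c) for $u$ and $v$, respectively. Suppose that, for some $\kappa\ge1$ and some asset $i$,*

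$$y\le\kappa x,\qquad y_i=\kappa x_i>0.$$

*Then $F_i^v(y)\le F_i^u(x)$. The inequality is strict if $\kappa>1$, asset $i$ is risky and $z$ is strictly IRRA.*

*Proof:* Put $Y=\sum_{j\ne i}x_jR_j$ and $Z=\sum_{j\ne i}(y_j/\kappa)R_j$. Then

$$W(x)=x_iR_i+Y,\qquad W(y)=\kappa(x_iR_i+Z).$$

For $w>0$ let $\varphi(w)=Eu'(w+Y)$ and $\psi(w)=Ev'(\kappa(w+Z))$. We have

$$\frac{\psi(w)}{\varphi(w)}=\frac{Ev'(\kappa(w+Z))}{Ez'(w+Z)}\cdot\frac{Ez'(w+Z)}{Ez'(w+Y)}\cdot\frac{Ez'(w+Y)}{Eu'(w+Y)}. \tag{3.4}$$

All these expectations are finite, because marginal utilities decrease and $Y,Z\ge0$. We show that each factor in (3.4) is non-increasing.

For the first factor, write

$$\frac{v'(\kappa w)}{z'(w)}=\frac{v'(\kappa w)}{z'(\kappa w)}\cdot\frac{z'(\kappa w)}{z'(w)}.$$

The first quotient on the right is non-increasing because $v$ is more risk averse than $z$. The second is non-increasing because $z$ is IRRA and $\kappa\ge1$. Since $z$ is DARA, Lemma 3.1 applies with $g=z'$. If $\kappa>1$ and $z$ is strictly IRRA, the same argument shows that the first factor is strictly decreasing.

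The second factor is non-increasing by Lemma 3.2, since $y_j/\kappa\le x_j$. The reciprocal of the third is non-decreasing by Lemma 3.1, since $u'/z'$ is non-decreasing.

By independence,

$$F_i^u(x)=\frac{E[R_i\varphi(x_iR_i)]}{E\varphi(x_iR_i)},\qquad F_i^v(y)=\frac{E[R_i\psi(x_iR_i)]}{E\psi(x_iR_i)}.$$

Apply Chebyshev's inequality to $R_i$ and $(\psi/\varphi)(x_iR_i)$, under the measure with density proportional to $\varphi(x_iR_i)$. This gives both assertions. □

*Proof of Theorem 3.1:* Write $x=x^u$ and $y=x^v$. If $x=y$, then $F_i^v(x)\le F_i^u(x)$ for all $i$. This follows from Lemma 3.3 with $\kappa=1$ when $x_i>0$, and from Lemma 2.1(b) when $x_i=0$. Now (2.2) gives (a).

Suppose that $x\ne y$. We choose a *leading asset* $i$ as follows. If some asset has $x_i=0<y_i$, take it. Otherwise take an asset that maximizes $y_j/x_j$ over all $j$ with $x_j>0$, and call the maximum $\kappa$. In the second case $y\le\kappa x$, and $\kappa>1$ because the budgets are equal.

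In both cases $e_i\le x_i<y_i\le b_i$, and therefore

$$\lambda_v\le F_i^v(y)\le F_i^u(x)\le\lambda_u. \tag{3.5}$$

The outer inequalities come from (2.3). The middle one comes from Lemma 2.1(b) in the first case and from Lemma 3.3 in the second. This proves (a). Parts (b) and (c) follow from Lemma 2.1(c), since both investors hold an asset with $e_i>0$ and neither holds one with $b_i=0$. □

*Remark 3.1.* If $z$ is strictly IRRA and the leading asset is risky, the middle inequality in (3.5) is strict in both cases. We use this in Section 4.

*Remark 3.2.* The proof of (a) is unchanged if $v$ faces smaller upper bounds than $u$. Take $u=v=z$ and raise an upper bound from zero. It follows that a DARA and IRRA investor who rejects a risky asset still rejects it when a further independent regular asset is offered. This is a form of the independence from irrelevant alternatives that McEntire (1984) established for particular utilities.

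The theorem also covers returns with a common multiplicative factor, such as a market factor or uncertain inflation.

**Corollary 3.1.** *Let the returns be $MR_1,\dots,MR_n$, with no risk free asset. Suppose that $M>0$ is independent of $(R_1,\dots,R_n)$, that $EM<\infty$, and that $\log M$ has a log-concave density. Let Assumption 3.1 hold for the $R_i$ and $u,z,v$. Suppose that $\bar u(w)=Eu(wM)$ and the analogous $\bar z,\bar v$ are finite, and that Assumption 2.1 holds for the $R_i$ with $\bar u$ and $\bar v$. Then $v$ holds every asset that $u$ holds. Among the assets with $e_i=0<b_i$, each investor holds those whose expected returns exceed a cut-off.*

*Proof:* The investors solve (1.1) with returns $R_i$ and utilities $\bar u,\bar v$, so it suffices to verify Assumption 3.1(b) for $\bar u,\bar z,\bar v$. Concavity and finiteness justify the formula $\bar z'(w)=E[Mz'(wM)]$. This is log-convex by Hölder's inequality. If $f$ is the density of $\log M$, then

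$$\bar z'(e^s)=e^{-s}\int e^\sigma z'(e^\sigma)f(\sigma-s)\,d\sigma,$$

which is log-concave in $s$ by Prékopa's theorem.

The ratio $(\bar v'/\bar z')(e^s)$ is the mean of $(v'/z')(e^\sigma)$ under the density proportional to this integrand. Since $f$ is log-concave, that density increases with $s$ in the likelihood ratio order. Hence $\bar v'/\bar z'$ is non-increasing. In the same way $\bar u'/\bar z'$ is non-decreasing. □

For lognormal returns and power utility we recover the $n$ parametric intervals of Best and Hlouskova.

**Corollary 3.2.** *Let the log-returns of $n$ risky assets be jointly normal, with all covariances equal to $c\ge0$ and all variances greater than $c$. Let $\mu_1<\dots<\mu_n$, $d=1$, $e=0$ and $b=\infty$, with no risk free asset. For $t>0$ let $u_t'(w)=w^{-1/t}$. Then there are numbers $0<t_1<\dots<t_{n-1}<t_n=\infty$ such that $u_t$ holds asset $k$ if and only if $t<t_k$.*

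*Proof:* The returns are independent lognormal variables times a common lognormal factor. The factor does not affect the choice of a power investor, so we may take $c=0$. Put $\gamma=1/t$. By (2.3), the cut-off rate is $\lambda=EW^{1-\gamma}/EW^{-\gamma}$, where $W$ is the optimal wealth. It is non-decreasing in $t$ by Theorem 3.1.

The objective $E(W(x)^{1-\gamma}-1)/(1-\gamma)$, read as $E\log W(x)$ at $\gamma=1$, is jointly continuous in $x$ and $\gamma\ge0$. It has a unique maximizer for each $\gamma\ge0$. Hence $\lambda$ is continuous and tends to $\mu_n$ as $t\to\infty$.

For $\epsilon>0$ let $p=P(\max_iR_i\le\epsilon)>0$. If $\gamma>1$, then

$$EW^{-\gamma}\ge p\epsilon^{-\gamma},\qquad EW^{1-\gamma}\le2\epsilon\,EW^{-\gamma}+(2\epsilon)^{1-\gamma}.$$

Thus $\lambda\le2\epsilon(1+2^{-\gamma}/p)$, and so $\lambda\to0$ as $t\to0$. For $k<n$, let $t_k$ be the first value of $t$ at which $\lambda=\mu_k$. Lemma 2.1(c) completes the proof. □

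## 4 The risk free asset and changes in wealth

While the risk free holding lies strictly between its bounds, (2.3) gives $\lambda_u=r$, and the set of risky assets held does not change. The next theorem shows that the risk free holding can only fall as risk aversion falls. In particular, if $e=0$, $b=\infty$ and every risky asset has $\mu_i>r$, then no risky asset leaves until the risk free asset has left for good.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let there be a risk free asset. Then*

*(a) $x_0^v\ge x_0^u$,*

*(b) if $x_0^u>e_0$ and $x_0^v<b_0$, then $x_i^v/x_0^v\le x_i^u/x_0^u$ for every asset $i$.*

Part (a) is Pratt's conclusion for any number of risky assets. The following lemma lets us assume strict IRRA when proving weak inequalities between holdings.

**Lemma 4.1.** *For a utility $u$ and $\eta>0$, define $u_\eta$ by $u_\eta(1)=u(1)$ and $u_\eta'(w)=e^{-\eta w}u'(w)$. If $u,z,v$ satisfy Assumption 3.1(b), then so do $u_\eta,z_\eta,v_\eta$, and $z_\eta$ is strictly IRRA. Under Assumption 2.1, $x^{u_\eta}\to x^u$ as $\eta\to0$.*

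*Proof:* Ratios of marginal utilities are unchanged. The function $\log z'(w)-\eta w$ is convex, and $\log z'(e^s)-\eta e^s$ is strictly concave. Assumption 2.1(c) is preserved because $u_\eta'\le u'$. Finally,

$$|u_\eta(w)-u(w)|\le(1-e^{-\eta(1+w)})\,|u(w)-u(1)|.$$

By dominated convergence, the objectives converge uniformly on $X$. The limit has a unique maximizer, so the maximizers converge. □

*Proof of Theorem 4.1:* If $x_0^u=e_0$ or $x_0^v=b_0$, there is nothing to prove. Otherwise it suffices to show that

$$x_0^u\,x_i^v\le x_0^v\,x_i^u\quad\text{for all }i, \tag{4.1}$$

because summing over $i$ gives (a), and (b) then follows.

The conditions $x_0^u>e_0$ and $x_0^v<b_0$ persist under the perturbation of Lemma 4.1 for small $\eta$. We may therefore assume that $z$ is strictly IRRA. By (2.3), these conditions give $\lambda_u\le r\le\lambda_v$.

If $x^u=x^v$, then (4.1) is trivial. Otherwise Remark 3.1 shows that the leading asset cannot be risky, so it is asset $0$. Since $x_0^u>0$, the definition of the leading asset gives $x^v\le(x_0^v/x_0^u)x^u$. This is (4.1). □

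We now obtain Arrow's conclusions for any number of risky assets, under his hypotheses on the utility.

**Theorem 4.2.** *Let $z$ be DARA and IRRA, let all returns be regular, and let $e=0$ and $b=\infty$. Suppose that Assumption 2.1 holds for $z$ at two wealth levels $d<\hat d$, with optimal portfolios $x$ and $\hat x$. Then*

*(a) $\hat x_i\ge x_i$ for every asset $i$,*

*(b) if there is a risk free asset, $\hat x_0/\hat d\ge x_0/d$.*

*Proof:* By Lemma 4.1 we may assume that $z$ is strictly IRRA. Let $\lambda$ and $\hat\lambda$ be the two cut-off rates. Put $k=\hat d/d$ and $v(w)=z(kw)$. By IRRA, $v$ is more risk averse than $z$. At wealth $d$ its optimal portfolio is $\hat x/k$, with cut-off rate $\hat\lambda$.

Theorem 4.1 now gives (b), and Theorem 3.1 gives $\hat\lambda\le\lambda$. Together they show that $x_j>0$ implies $\hat x_j>0$.

Suppose that (a) fails. Then $\kappa=\max\{x_j/\hat x_j\mid\hat x_j>0\}$ exceeds $1$, and $x\le\kappa\hat x$. By (b), the maximum is attained at a risky asset $i$, and this asset is held in both portfolios. Lemma 3.3, with both investors equal to $z$, gives

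$$\lambda=F_i^z(x)<F_i^z(\hat x)=\hat\lambda.$$

This contradicts $\hat\lambda\le\lambda$. □

## 5 The role of the assumptions

With one risky asset, Pratt's theorem needs neither IRRA nor regularity. With two, neither can be omitted.

**Theorem 5.1.**

*(a) Let $u$ be a three times continuously differentiable DARA utility with $u''<0$ that is not IRRA. Then there are a more risk averse utility $v$ and a market with a risk free asset and two independent regular risky assets, in which $u$ holds the risk free asset and $v$ does not.*

*(b) Let $u'(w)=w^{-\gamma_1}$ and $v'(w)=w^{-\gamma_2}$, where $0<\gamma_1<\gamma_2$. Then there is a market with a risk free asset and two independent risky assets, in which $u$ holds the risk free asset and $v$ does not.*

*Both markets have bounded returns and $e=0$, and satisfy Assumption 2.1. In both, the risk free asset can be replaced by an independent regular risky asset that $u$ holds and $v$ does not.*

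Part (a) and Theorems 3.1 and 4.1 give a characterization. Let $u$ be a $C^3$ DARA utility with $u''<0$. Then $u$ is IRRA if and only if, in every regular market satisfying Assumption 2.1, every more risk averse investor holds all the assets that $u$ holds.

Both parts of the theorem rest on the following test.

**Lemma 5.1.** *Consider a market with $r=1$, one bounded risky return $R_1\ge0$, and bounds $e=0$, $b_0=\infty$, $0<b_1<d$. For a $C^2$ utility $u$ with $u''<0$, put*

$$C_u=x_0^u\,\frac{E[-u''(W(x^u))]}{E\,u'(W(x^u))}.$$

*If $C_v<C_u$, then one can add an independent, uniformly distributed positive return $R_2$, with $e_2=0$ and $b_2=\infty$, so that $u$ holds the risk free asset and $v$ does not.*

*Proof:* Choose $k$ with $C_v<k<C_u$. Let $R_2=1+k\delta^2+\delta\xi$, where $\xi$ is uniform with mean $0$ and variance $1$. For small $\delta>0$, wealth lies in a fixed compact subinterval of $(0,\infty)$.

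Put $W_0=d-x_1+x_1R_1$. As $\delta\to0$, the objective converges uniformly to $Eu(W_0)$. Hence the optimal $x_1$ converges to its value in the original market, and $d-x_1$ converges to the original risk free holding. Taylor's formula gives, uniformly over feasible portfolios,

$$E[u'(W(x))(R_2-1)]=\delta^2\big(k\,Eu'(W_0)+x_2\,Eu''(W_0)+o(1)\big). \tag{5.1}$$

The same statements hold for $v$.

Since $x_2\le d-x_1$ and $k>C_v$, expression (5.1) for $v$ is positive at the optimum of $v$ when $\delta$ is small. Any risk free holding could then be profitably moved to asset $2$, so $v$ has none.

If $u$ had no risk free holding, then $x_2=d-x_1>0$. Since $k<C_u$, expression (5.1) would be negative for small $\delta$, contradicting optimality. □

*Proof of Theorem 5.1:* (a) Choose $d$ at which $wA_u(w)$ has a negative derivative, and scale $u$ so that $u'(d)=1$. Put

$$a=A_u(d),\qquad \eta=-a-dA_u'(d)>0,$$

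and fix

$$T>d(2e^{2a}+a)/\eta. \tag{5.2}$$

Let $\chi$ be smooth and non-increasing, equal to $1$ on $(0,d+T]$ and to $1/2$ on $[d+T+1,\infty)$. Define $v$ by $v'=\chi u'$. Then $v$ is more risk averse than $u$.

*The market.* Put

$$m_u=T+2,\qquad \beta_u=\int_0^{m_u}u'(d+y)\,dy,\qquad K=m_u/\beta_u>1.$$

Let $Y_\epsilon$ have distribution function $(y/K)^\epsilon$ on $[0,K]$. The return $R_1=Y_\epsilon/\epsilon$ is regular. Take $r=1$ and $b_1=2\epsilon\beta_u$, which is less than $d$ for small $\epsilon$. The holding $x_1=\epsilon\beta$ gives wealth $d-\epsilon\beta+\beta Y_\epsilon$.

The density of $Y_\epsilon$ is $\epsilon(y/K)^\epsilon/y$. For any $C^1$ function $h$ it follows that, as $\epsilon\to0$,

$$Eh(d-\epsilon\beta+\beta Y_\epsilon)=h(d)+\epsilon\left(\int_0^{\beta K}\frac{h(d+y)-h(d)}{y}\,dy-\beta h'(d)\right)+o(\epsilon). \tag{5.3}$$

To see this, subtract $h(d-\epsilon\beta)$ inside the expectation and apply dominated convergence to the bounded difference quotient. The error is uniform for $0\le\beta\le2\beta_u$, since $h'$ is uniformly continuous on compact intervals.

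*The optimal holdings.* Let $g$ stand for $u$ or $v$, and take $h=g$ in (5.3). The coefficient of $\epsilon$ is strictly concave in $\beta$, with derivative

$$\int_0^Kg'(d+\beta y)\,dy-1.$$

This vanishes when the average of $g'$ over $[d,d+\beta K]$ equals $1/K$. For $u$ that happens at $\beta_u$. The average of $v'$ is greater than $1/K$ over $[d,d+T]$ and less than $1/K$ over $[d,d+m_u]$. So for $v$ it happens at a point $\beta_v$ with

$$T<m_v:=K\beta_v<m_u,\qquad \beta_v=\int_0^{m_v}v'(d+y)\,dy.$$

By the uniformity in (5.3), $x_1^g=\epsilon\beta_g+o(\epsilon)$.

*The test.* Now take $h=-g''-ag'$ in (5.3). Here $h(d)=0$ and $h'(d)=A_u'(d)$. Since $Eg'(W(x^g))\to1$ and $x_0^g=d-\epsilon\beta_g+o(\epsilon)$, we obtain

$$C_g=da+\epsilon(d\,I_g+\eta\beta_g)+o(\epsilon),\qquad I_g=\int_0^{m_g}\frac{-g''(d+y)-ag'(d+y)}{y}\,dy. \tag{5.4}$$

For $0\le y\le m_u$ let $p(y)=u'(d+y)-v'(d+y)\mathbf 1\{y\le m_v\}$. This function is non-negative and vanishes on $[0,T]$. Its integral is $\Delta:=\beta_u-\beta_v$. On $[T+1,T+2]$ we have $p(y)\ge u'(d+y)/2$. DARA gives $A_u\le a$ on $[d,\infty)$, and hence

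$$\Delta\ge\tfrac12e^{-2a}u'(d+T)>0.$$

The integrands of $I_u$ and $I_v$ agree on $(0,T]$, and $u''<0$. Therefore

$$I_v-I_u\le\int_T^{m_v}\frac{-v''(d+y)}{y}\,dy+a\int_T^{m_u}\frac{p(y)}{y}\,dy\le\frac{u'(d+T)+a\Delta}{T}\le\frac{(2e^{2a}+a)\Delta}{T}.$$

By (5.2), $d(I_v-I_u)<\eta\Delta$. So (5.4) gives $C_v<C_u$ for small $\epsilon$, and Lemma 5.1 applies.

(b) Take $d=r=1$ and $S=2\gamma_2/\gamma_1$. For $N>1$, let $R_1$ take the values $0$, $1$ and $N$ with probabilities proportional to

$$1,\qquad S(1+S)^{\gamma_2},\qquad \frac{(1+SN)^{\gamma_2}}{N-1}.$$

Write $s=x_1/x_0$. For relative risk aversion $\gamma$, the first order condition $E[(1+sR_1)^{-\gamma}(R_1-1)]=0$ reads

$$(1+sN)^\gamma=(1+SN)^{\gamma_2}.$$

Choose $b_1<1$ larger than the resulting holdings of both investors. The quantity in Lemma 5.1 is $\gamma$ times the average of $1/(1+sR_1)$ with weights

$$1,\qquad S(1+S)^{\gamma_2}(1+s)^{-\gamma},\qquad \frac1{N-1}.$$

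Let $N\to\infty$. For $\gamma=\gamma_1$ we have $s\to\infty$, so $C_u\to\gamma_1$. For $\gamma=\gamma_2$ we have $s=S$, so

$$C_v\to\gamma_2\,\frac{1+S/(1+S)}{1+S}<\frac{2\gamma_2}{S}=\gamma_1.$$

Lemma 5.1 applies for large $N$.

For the last assertion, replace $R_0=1$ in either market by an independent uniform variable on $[1-\tau,1+\tau]$. The portfolio of $v$ still satisfies (2.3), by Lemma 2.1(b), so it remains optimal. The objective of $u$ converges uniformly to the original one as $\tau\to0$, so $u$ holds the new asset when $\tau$ is small. □

*Remark 5.1.* Some restriction on dependence is also unavoidable, even in the mean-variance model. Let $\Sigma$ be positive definite, and consider the minimizer of $-\mu^{\mathsf T}x+\frac12x^{\mathsf T}\Sigma x$ over the unit simplex. Suppose that, for every $\mu$, it holds asset $j$ whenever it holds an asset of smaller expected return.

For distinct $i,j,k$, let $x$ have weight $\tau\in(0,1)$ on $i$ and $1-\tau$ on $k$, and put $\mu=\Sigma x$. Then $x$ is optimal, so $\mu_j\le\mu_i$. Letting $\tau\to0$ gives $\Sigma_{jk}\le\Sigma_{ik}$. Interchanging $i$ and $j$, and using the symmetry of $\Sigma$, we find that all covariances are equal. This is the pattern imposed on the log-returns in Corollary 3.2.

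## 6 Conclusion

The order of exit found by Best and Hlouskova for zero lower bounds does not depend on a quadratic objective or a closed form. For independent regular returns it holds between any two expected utility investors separated by a DARA and IRRA utility, and upper bounds may be imposed at the same time. The same argument extends Pratt's theorem on the risk free holding to any number of risky assets. When the only bounds are those excluding short sales, it also extends Arrow's wealth effects. For smooth DARA utilities, IRRA is exactly the condition under which the comparison holds with all more risk averse investors.

Regularity cannot be dropped, but we have not shown that it is the weakest possible condition on returns. We have also not treated borrowing, the order in which positive lower bounds are reached, or a common factor combined with a risk free asset.
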